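# Cutting Planes Are Nearly Communication-Optimal for Heterogeneous Clients: A $d^2\log^2$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $M$ clients must upload to minimize the average of their losses in dimension $d$, when the average is convex but the individual losses need not be. The private cutting-plane algorithm Charter of Salgia, Pavlovic, Chi and Zhao uses $O(d^2\log^2M)$ bits per client when the local sample size is polynomially related to $M$. We prove that, once $M$ exceeds a fixed power of $d$, every algorithm of comparable accuracy uses $\Omega\big(d^2\log^2M/\log(d\log M)\big)$ bits per client. The bound allows randomization, unlimited interaction and free broadcast. For quadratic losses one logarithm suffices, and we determine its leading constant. General convex losses are therefore strictly more expensive than quadratic ones.

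## 1 Introduction

A server and $M$ clients wish to minimize a convex function
$$\mathcal L(x)=\frac1M\sum_{m=1}^M\mathcal L_m(x),\qquad \mathcal L_m(x)=\mathbb E_{z\sim\mathcal P_m}[\ell(x;z)],\tag{1}$$
over a convex body in $\mathbb R^d$. Client $m$ holds $N$ samples from $\mathcal P_m$ and may have to keep them private. Salgia et al. [1] proposed Charter, a cutting-plane algorithm with excess risk
$$\tilde O\Big(\frac1{\sqrt{MN}}+\frac{\sqrt d}{\sqrt M\,N\varepsilon_{\mathsf{DP}}}\Big).\tag{2}$$
They assume convexity only of $\mathcal L$, and they point out that the algorithm accommodates different distributions $\mathcal P_m$.

**Communication cost.** A cutting-plane method reaches accuracy $\alpha$ after about $d\log(1/\alpha)$ cuts. For each cut, every client sends $d$ numbers at logarithmic precision. The cost per client is thus $d^2$ times two logarithms.

**Is this cost necessary?** A lower bound of $\Omega(d^2)$ is stated in [1]. Its argument uses identically distributed clients, for which the bound does not hold (Section 3). One might therefore hope to spread the quadratic cost over many clients. One might also hope to remove a logarithm, as is possible for quadratic losses. We show that both hopes fail for heterogeneous clients.

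### 1.1 Main results

Write the target excess risk as $1/(U\sqrt M)$. The rate (2) corresponds to $U\approx\min\{\sqrt N,N\varepsilon_{\mathsf{DP}}/\sqrt d\}$.

- *A lower bound with both logarithms.* For $\mathrm{poly}(d)\le U\le M$, every algorithm uploads $\Omega\big(d^2\log^2U/\log(d\log U)\big)$ bits per client. When $U=M^{\Omega(1)}$, cutting planes match this within a factor $O(\log(d\log M))$.
- *The leading constant for quadratics.* If $d\to\infty$ and $d^{\omega(1)}\le U\le M^{1/4}$, the optimal cost for quadratic losses is $(\frac12+o(1))d^2\log_2U$. To first order, no interaction improves on every client sending its whole Hessian.

### 1.2 Related work

**Communication complexity of optimization.** Tsitsiklis and Luo [2] introduced the two-party problem. They proved a lower bound of order $d\log(1/\alpha)$ and gave a cutting-plane protocol whose cost is quadratic in both factors. Ghadiri et al. [3] give an $\tilde O(Md^2)$ upper bound on total blackboard communication. Vempala, Wang and Woodruff [4] prove a quadratic lower bound on total communication for exact linear systems. Li, Lin and Woodruff [5] obtain $\Omega(Md^2)$ for additively shared regression, using exact solutions and a model that charges for downloads. Our bounds count only uploads and concern inverse-polynomial accuracy.

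**Oracle lower bounds.** Zhou and Gu [6] treat convex sums of nonconvex functions under a span restriction. Braverman et al. [7] use nearly singular random matrices to prove gradient-query lower bounds. Vempala [8] proves an $\Omega(d^2/\log^2d)$ membership-query bound by showing that the parts of a partition would contain too many nearly singular matrices. Our proof uses a comparison of the same kind. Nesting hard instances across scales goes back to Nemirovski and Yudin [9].

**Linear measurements.** Reductions to linear sketches are known for turnstile streams [10] and for one-way protocols with many players [11]. We prove one for fully interactive protocols that also accounts for precision. Hiding a sparse signal in Gaussian noise is a standard idea in adaptive sensing [12, 13].

**Notation:** $c$ and $C$ denote positive absolute constants, and $D=d(d+1)/2$. Unmarked norms are Euclidean for vectors and spectral for matrices.

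## 2 Problem Formulation

**Stochastic convex optimization.** Let $d\ge2$, and let $\mathcal X$ be the centered hypercube of diameter one.

**Assumption 1.** Each $\mathcal L_m$ is differentiable on $\mathcal X$, with $\|\nabla\mathcal L_m\|\le1$ and $\nabla\mathcal L_m$ being $1$-Lipschitz. The average $\mathcal L$ is convex.

Let $\mathcal F$ consist of the instances satisfying Assumption 1 in which every $\mathcal P_m$ is a point mass. Client $m$ then knows $\mathcal L_m$ exactly. A lower bound over $\mathcal F$ applies for every sample size and every bound on the noise. Let $\mathcal F_{\rm quad}\subset\mathcal F$ consist of the instances with quadratic local losses.

**Accuracy.** $\mathsf{ER}(\mathscr A;\mathcal G)$ is the supremum over a class $\mathcal G$ of $\mathbb E[\mathcal L(\hat x)]-\min_{\mathcal X}\mathcal L$, where $\hat x\in\mathcal X$ is the output of the algorithm $\mathscr A$.

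**Communication cost.** Clients write bits on a public blackboard. The board and the server's randomness determine the next speaker and the output. Clients may use private and shared randomness, and all maps are Borel. The cost $\mathsf{CC}(\mathscr A)$ is the worst-case number of bits written, divided by $M$. On inputs violating Assumption 1, we stop the algorithm after $M\cdot\mathsf{CC}(\mathscr A)$ bits.

**Differential privacy.** Our lower bounds impose no privacy requirement, so they hold under every definition of privacy.

## 3 Lower Bound

**Theorem 1.** *Let $(2d)^C\le U\le M$. If $\mathsf{ER}(\mathscr A;\mathcal F)\le1/(U\sqrt M)$, then*
$$\mathsf{CC}(\mathscr A)\ge c\,\frac{d^2\log^2U}{\log(d\log U)}.$$

**Theorem 2.** *Let $3\le U\le M^{1/4}$. If $\mathsf{ER}(\mathscr A;\mathcal F_{\rm quad})\le1/(U\sqrt M)$, then*
$$\mathsf{CC}(\mathscr A)\ge(D-1)\big(\log_2U-C\log_2(d\log U)\big).$$

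The proofs are in Appendices A and B.

**Consequence for Charter.** Suppose that $M$, $N$ and $N\varepsilon_{\mathsf{DP}}$ are polynomially related and exceed a sufficiently large power of $2d$. The rate (2) then requires $U=M^{\Omega(1)}$. With constant noise parameters, the choices in [1, Section 4.3] give a cost of $O(d^2\log^2M)$. By Theorem 1, an algorithm covering heterogeneous clients can save at most a factor $O(\log(d\log M))$, even if it gives up privacy.

**Accuracy-communication trade-off.** In the range of Theorem 1, a budget of $B$ bits per client gives $U\le\exp\big(O(\sqrt{B\log(dB)}/d)\big)$. The error therefore cannot fall geometrically in the number of bits, as it does for quadratics.

**The role of heterogeneity.** With identical distributions, clients can take turns running projected SGD and post the rounded iterate and running sum. Sequential protocols of this type appear in [14]. For unit noise and $M=N=d$, this gives risk $O(1/d)$ with $O(d\log d)$ bits per client. Theorem 1 of [1] would require risk $\Omega(1/\sqrt{d\log d})$, so it fails for identical clients. We do not use that theorem.

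**High-level proof idea.** We make the average loss much smaller than the local losses. Learning one linear functional of the average then costs about $\log U$ bits per client. It remains to show that about $kD$ functionals are needed, where $k\approx\log U/\log(d\log U)$.

Our instance nests $k$ quadratic bowls, each placed near the minimizer of the previous one. With fewer than $k(D-1)$ functionals, the tuple of Hessians can move along a line without changing the transcript. This line reaches a singular Hessian, so the algorithm must sometimes succeed when a Hessian is nearly singular. Such a Hessian no longer determines the position of the next bowl. Finally, a weak random background prevents the algorithm from finding that bowl directly.

## 4 Algorithm

To make the comparison self-contained, we give two simple protocols for $\mathcal F$. Both round numbers in $[-1,1]$ to adjacent multiples of $2^{-J}$, independently and without bias. Each number takes $J+2$ bits.

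### 4.1 The protocols

**General losses.** We use the design of Charter, with the center-of-gravity method and an accuracy certificate [15]. Start from $\mathcal X_0=\mathcal X$. In round $t\le K$, let $x_t$ be the centroid of $\mathcal X_{t-1}$. The server averages the rounded local gradients at $x_t$ to obtain $\hat g_t$, and sets
$$\mathcal X_t=\{x\in\mathcal X_{t-1}:\langle\hat g_t,x-x_t\rangle\le0\}.$$
It outputs $\sum_ta_tx_t$, where the probability vector $a$ minimizes $\max_{x\in\mathcal X}\sum_ta_t\langle\hat g_t,x_t-x\rangle$.

**Quadratic losses.** Each client sends its rounded Hessian and linear term. The server minimizes the averaged quadratic over $\mathcal X$.

### 4.2 Performance guarantees

**Theorem 3.** *Let $\max\{d,3\}\le U\le M$. For suitable $K$ and $J$, excess risk $1/(U\sqrt M)$ is attained*

- *on $\mathcal F$, with $\mathsf{CC}=O\big(d^2\log M\cdot\log(U\log M)\big)$;*
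- *on $\mathcal F_{\rm quad}$, with $\mathsf{CC}\le(D+d)(\log_2(dU)+3)$.*

The proof, which is standard, is in Appendix C.

## 5 Discussions and Future Work

A factor $\log(d\log M)$ still separates Theorems 1 and 3 when $U=M^{\Omega(1)}$. The exponent $C$ in Theorem 1 is large, and we have not optimized it. Our proof needs many clients and nonconvex local losses, so it does not address the two-party problem of [2], where both functions are convex. It also leaves open the dependence on $U$ when $U$ is superpolynomial in $M$.

## A Proof of Theorem 1

We construct a random objective, reduce protocols to linear measurements, and show that few measurements cannot locate the minimizer.

### A.1 Constructing the hard instance

Fix $k\ge1$ and put $P=C_1dk$, where $C_1$ is a sufficiently large even integer. Until the final choice of $k$, the constants $C$ do not depend on $C_1$. Set
$$\lambda=P^{-3},\quad A=P^4,\quad Q=P^9,\quad \kappa=P^{-14},\quad R=P^{128},\quad T=R^{3k},\quad \rho_i=R^{-i}.$$
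We work on $\mathcal Y=\sqrt d\,\mathcal X=[-\frac12,\frac12]^d$.

**A linear space of functions.** Fix a $C^2$ function $\varphi:\mathbb R\to[-1,1]$ with $\varphi(u)=u$ for $|u|\le\frac12$ and $\varphi(u)=0$ for $|u|\ge1$. Let $\psi$ be the even $C^1$ function that vanishes for $|u|\ge Q$ and satisfies
$$\psi''(u)=\begin{cases}0,&|u|<\frac12,\\ 1,&\frac12<|u|<1,\\ -\frac1{2(Q-1)},&1<|u|<Q.\end{cases}$$
Then $\psi$ is constant on $[-\frac12,\frac12]$, and $|\psi'|\le\frac12$.

The *atoms of level* $i\in\{0,\dots,k\}$ are the functions
$$\rho_i^2\,\varphi\Big(\frac{y_j-a}{\rho_i}\Big),\qquad \rho_i^2\,\psi\Big(\frac{y_j-a}{\rho_i}\Big),\qquad \rho_i^2\,\varphi\Big(\frac{y_j-a}{\rho_i}\Big)\varphi\Big(\frac{y_{j'}-a'}{\rho_i}\Big),$$
where $j\le j'$ and $a,a'\in\rho_i\mathbb Z\cap[-\frac14,\frac14]$. The pairs $(j,a)$ and, for a product, $(j',a')$ are the atom's *anchors*. For an atom $z$ and a point $o$, let $\operatorname{dist}(z,o)$ be the maximum of $|a-o_j|$ over its anchors.

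There are $n\le T$ atoms. For $\theta\in\mathbb R^n$, let $F_\theta$ be their linear combination with coefficients $\theta$. Its gradient is Lipschitz, and almost everywhere
$$\|\nabla F_\theta\|,\ \|\nabla^2F_\theta\|\le C\sqrt n\,\|\theta\|.\tag{3}$$

**The bowls.** For $0\le i<k$, draw the following independently and uniformly:

- a matrix $H_i$ from $\mathcal K=\{H\succeq0:\operatorname{tr}H=1\}$;
- a *digit* $c_i$ from $\mathbb Z^d\cap[-R/8,R/8]^d$;
- a vector $\nu_i$ from $[-d^2,d^2]^d$.

The set $\{H\in\mathcal K:H\succeq sI\}$ equals $sI+(1-ds)\mathcal K$ for $s\le1/d$. Hence
$$\Pr(\lambda_{\min}(H_i)\le s)\le d^3s.\tag{4}$$

Put $b_i=(H_ic_i+\nu_i)/R$, $o_0=0$ and $o_{i+1}=o_i+\rho_{i+1}c_i$. Each coordinate of $o_i$ uniquely determines that coordinate of all earlier digits. Also put $H_k=I$, $b_k=0$, $H_{-1}=0$ and $\nu_{-1}=0$. For $0\le i\le k$, define
$$H_i'=H_i-H_{i-1}/A,\qquad b_i'=b_i-\nu_{i-1}/A,$$
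$$f_i(y)=A^i\rho_i^2\Big[\tfrac12\varphi(u)^\top H_i'\varphi(u)-\langle b_i',\varphi(u)\rangle+P\sum_j\psi(u_j)\Big],\qquad u=\frac{y-o_i}{\rho_i},$$
where $\varphi$ acts coordinatewise. We have $\|H_i'\|\le1$ and $\|b_i'\|_\infty\le2\sqrt d$. Thus $f_i$ combines at most $2d^2$ atoms of level $i$, anchored at $o_i$, with coefficients of magnitude at most $PA^i$.

**The background.** Define
$$\mathcal J_t=\{z\text{ of level }t:\operatorname{dist}(z,o_t)\le(Q+1)\rho_t\},\qquad \mathcal Z_t=\{z\text{ of level}>t:\operatorname{dist}(z,o_t)\le\rho_t/4\}.$$
Every atom lies in $\mathcal J_0\cup\mathcal Z_0$. Since $\|o_{t+1}-o_t\|_\infty\le\rho_t/8$, we also have $\mathcal J_{t+1}\cup\mathcal Z_{t+1}\subseteq\mathcal Z_t$.

For $z\in\mathcal J_t$, let $\theta_z$ be the coefficient of $z$ in $f_t$, which may be zero. For every remaining atom, let
$$\theta_z=\kappa A^{t(z)}g_z,\qquad t(z)=\max\{t:z\in\mathcal Z_t\},$$
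where $g\sim\mathcal N(0,I_n)$ is independent of everything else.

**Lemma 1.** *Suppose that $H_i\succeq\lambda I$ for all $i$ and $\|g\|_\infty\le P$. Then $F_\theta$ is $\lambda/4$-strongly convex on $\mathcal Y$, with minimizer $o_k$.*

*Proof.* Let $t_j$ be the largest $t$ with $|y_j-o_{t,j}|\le\rho_t/2$. These intervals are nested in $t$.

We have $H_i'\succeq\frac\lambda2I$ and $\|H_i'\varphi(u)-b_i'\|_\infty\le3\sqrt d$. In the Hessian of $f_i$, the terms containing $\varphi''$ are diagonal and are dominated by $P\psi''$. Therefore, almost everywhere,
$$\nabla^2f_i(y)\succeq A^i\operatorname{diag}\Big(\tfrac\lambda2\mathbf 1\{|u_j|<\tfrac12\}-\tfrac PQ\mathbf 1\{1<|u_j|<Q\}\Big).$$
In coordinate $j$, level $t_j$ contributes $\frac\lambda2A^{t_j}$. A negative term can arise only at level $t_j+1$, and its magnitude is at most $PA^{t_j+1}/Q\le\frac\lambda8A^{t_j}$.

If a background atom $z$ has nonzero Hessian at $y$, then $t_j\ge t(z)$ for each of its anchor coordinates $j$. Its Hessian has norm at most $C$ and is supported on those coordinates. At most $CkQ$ such atoms involve any one coordinate. The background therefore lowers the $j$th diagonal bound by at most $CkQ\kappa PA^{t_j}\le\frac\lambda8A^{t_j}$. This proves strong convexity.

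On the cube $\|y-o_i\|_\infty\le\rho_i/2$, induction gives
$$\sum_{t\le i}f_t(y)=\text{const}+A^i\rho_i^2\big(\tfrac12u^\top H_iu-\langle b_i,u\rangle\big).$$
Indeed, substituting $u=(c_i+u')/R$ turns the parenthesis into a constant plus $R^{-2}(\frac12u'^\top H_iu'-\langle\nu_i,u'\rangle)$. The corrections in $H'_{i+1}$ and $b'_{i+1}$ cancel this term. All atoms outside $\bigcup_t\mathcal J_t$ vanish near $o_k$. There $F_\theta$ equals a constant plus $\frac12A^k\|y-o_k\|^2$. ∎

### A.2 Reduction to linear measurements

Let $\mathbb B$ be the unit ball of $\mathbb R^n$. The next lemma, proved in Appendix A.4, splits a vector among the clients so that every protocol behaves like a small number of linear measurements.

**Lemma 2.** *There are absolute constants $C_2,C_3$ with the following property. Let $n,\Gamma\ge2$, $0<\delta\le\frac12$ and $L=C_2n\log(n\Gamma/\delta)$. Assume $M^{1/4}\ge C_3\Gamma L^2/\delta^2$. Then there are a number $\tau\ge\delta\sqrt M/(C_3\Gamma L^2)$ and laws $(\mathbb P_\vartheta)_{\vartheta\in\mathbb B}$ of inputs $(G_1,\dots,G_M)\in\mathbb B^M$ such that:*

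1. *$\mathbb P_\vartheta\big(\|\tau^{-1}\sum_mG_m-\vartheta\|>\delta\big)\le\delta$.*
2. *For every deterministic protocol using at most $MB$ bits, there are Borel functions $q_\pi:\mathbb R^n\to[0,\infty)$ indexed by its transcripts. Each depends on at most $r=\lfloor(B+1)/\log_2\Gamma\rfloor$ linear functionals. On $\mathbb B$ they satisfy*
$$q_\pi(\vartheta)\le\mathbb P_\vartheta(\pi),\qquad\sum_\pi q_\pi(\vartheta)\ge1-\delta,$$
*and on all of $\mathbb R^n$ they satisfy $\sum_\pi q_\pi\le e^L$.*

### A.3 Establishing the final bound

Let $k$ be the largest integer for which $T^{72}\le U$. The hypothesis of Theorem 1 ensures $k\ge1$. Apply Lemma 2 with $\Gamma=T$, $\delta=T^{-6}$ and $B=\mathsf{CC}(\mathscr A)$. Here $L\le T^2$, so its hypothesis holds and $\tau\ge T^{-12}\sqrt M$. Suppose, for a contradiction, that
$$r<k(D-1).\tag{5}$$

**Step 1: An accurate algorithm finds $o_k$.** Draw $\theta$ as above, and then draw the inputs from $\mathbb P_{\theta/T^3}$. If $\|\theta\|>T^3$, use zero inputs. Give client $m$ the loss
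$$\mathcal L_m(x)=F_{G_m}(\sqrt d\,x)/T.$$
By (3), it meets the gradient conditions of Assumption 1.

By (4), a Gaussian union bound and Lemma 2, with probability at least $0.9$ the hypotheses of Lemma 1 hold and
$$\mathcal L(x)=\frac\tau{MT^4}F_{\theta+\xi}(\sqrt d\,x),\qquad\|\xi\|\le T^{-3}.$$
The gradient and Hessian of $F_\xi$ then have norm at most $T^{-2}$, so the instance belongs to $\mathcal F$.

The prefactor is at least $T^{-16}/\sqrt M$. By Markov's inequality, $\hat y=\sqrt d\,\hat x$ is $1/T$-optimal for $F_{\theta+\xi}$ with conditional probability at least $0.9$. In that case $\frac\lambda8\|\hat y-o_k\|^2\le2/T$, which implies $\|\hat y-o_k\|<\rho_k/2$.

Rounding $\hat y$ to $\rho_k\mathbb Z^d$ thus recovers $o_k$ with probability at least $0.8$. Fix the algorithm's randomness so that this remains true, and let $\hat o_\pi$ be the rounded output on transcript $\pi$. From now on, write $q_\pi(\theta)$ for $q_\pi(\theta/T^3)$, and let $q=\sum_\pi q_\pi$.

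Consider any random vector $\theta'_z=\bar\theta_z+s_zg_z$ with fixed $|\bar\theta_z|,|s_z|\le T$. It has norm at most $T^3$ unless $\|g\|\ge T^2/2$. Since $\mathbb Ee^{\|g\|^2/4}=2^{n/2}$, we have $e^L\,\mathbb E[(1+\|g\|^2)\mathbf 1\{\|g\|\ge T^2/2\}]\le\delta$. Consequently,
$$|\mathbb Eq(\theta')-1|\le2\delta,\qquad\mathbb E[q(\theta')\|g\|^2]\le n+\delta.\tag{6}$$
Our $\theta$ is a mixture of such vectors. For an event $\mathcal E$, define
$$\mu(\mathcal E)=\sum_\pi\mathbb E\big[q_\pi(\theta)\mathbf 1\{\hat o_\pi=o_k\}\mathbf 1_{\mathcal E}\big].$$
By Lemma 2, the total mass $\mu_0$ of $\mu$ is at least $0.8-2\delta>\frac12$.

**Step 2: It also succeeds on nearly singular instances.** Let $\mathcal E_i=\{\lambda_{\min}(H_i)\le1/R\}$. Fix $\pi$, and condition on all $c_i$, all $\nu_i$ and $g$. This fixes $o_k$ and makes $\theta$ an affine function of $(H_0,\dots,H_{k-1})$.

This tuple is uniform on $\mathcal K^k$, which has dimension $k(D-1)$. By (5), there is a nonzero tangent direction along which $q_\pi(\theta)$ is constant. Consider a chord of $\mathcal K^k$ in that direction. At an endpoint, some $H_i$ is singular. Every matrix in $\mathcal K$ has norm at most one, so $\mathcal E_i$ holds on the adjacent $1/R$ fraction of the chord. Integrating over chords and summing over $\pi$ gives
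$$\mu_0/R\le\sum_{i<k}\mu(\mathcal E_i).\tag{7}$$

**Step 3: A nearly singular bowl does not determine its digit.** Define
$$\gamma_i=\max_{j,a}\Pr(c_{i,j}=a\mid H_i,b_i).$$
We claim that
$$\mathbb E[\gamma_i\mid\mathcal E_i]\le Cd^2/\sqrt R.\tag{8}$$

Drop the index $i$. Fix $H$ with a unit eigenvector $v$ of eigenvalue at most $1/R$, and fix a coordinate $j$. Round $tv$ to an integer vector $w$, for $0\le t\le R/(8d)$. These vectors satisfy $\|w\|_\infty\le R/(4d)$ and $\|Hw\|\le d$. Their $j$th coordinates take at least $R|v_j|/(8d)$ distinct values.

Let $(\bar c,\bar\nu)$ be drawn like $(c,\nu)$, but from boxes with half-widths $R/8+R/(4d)$ and $d^2+d$. Put $\bar b=(H\bar c+\bar\nu)/R$. The pair $(c+w,\nu-Hw)$ produces the same $b$ as $(c,\nu)$. Its law is at most $(1+2/d)^d(1+1/d)^d\le e^3$ times the law of $(\bar c,\bar\nu)$. Hence every estimator $\hat c$ satisfies
$$\Pr(\hat c(b)=c_j)\le e^3\Pr(\hat c(\bar b)=\bar c_j-w_j).$$
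The events on the right are disjoint for distinct $w_j$. The left side is therefore at most $Cd/(R|v_j|)$.

Conditionally on $\mathcal E_i$, the bottom eigenvector is uniform on the sphere up to sign, by rotation invariance. Thus $\min_j|v_j|\ge R^{-1/2}$ except with probability $Cd^{3/2}/\sqrt R$. Summing over $j$ proves (8).

**Step 4: The background hides the deeper bowls.** Fix $i<k$ and condition on
$$\mathcal D=\big((c_t,\nu_t)_{t<i},\ (H_t)_{t\le i},\ b_i\big).$$
All expectations in this step are conditional on $\mathcal D$. The digits after $c_i$ remain independent and uniform. For $t>i$, each value of $o_{t,j}$ therefore has probability at most $\gamma_i(4/R)^{t-i-1}$. It follows that every atom $z$ satisfies
$$\Pr(z\in\mathcal J_t\cup\mathcal Z_t)\le3Q\gamma_i(4/R)^{t-i-1}.\tag{9}$$

Put $\mathcal J=\bigcup_{t>i}\mathcal J_t\subseteq\mathcal Z_i$. The conditional law of $\theta$ can be written as
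$$\theta_z=\bar\theta_z+s_z\big(g_z\mathbf 1\{z\notin\mathcal J\}+W_z\big),$$
where $g$ is now a standard Gaussian vector independent of $(\mathcal J,W,o_k)$. The terms are as follows.

- Outside $\mathcal Z_i$, the mean $\bar\theta_z$ and standard deviation $s_z$ are determined by $\mathcal D$, and $W_z=0$.
- On $\mathcal Z_i$, we take $\bar\theta_z=0$ and $s_z=\kappa A^i$.
- On $\mathcal J$, the product $s_zW_z$ is the bowl coefficient.
- On $\mathcal Z_i\setminus\mathcal J$, given the bowls, the $W_z$ are independent centered Gaussians of variance $A^{2(t(z)-i)}-1$.

The bowl part of $W$ has at most $P^2$ nonzero entries. Those of level $t$ have magnitude at most $P^{15}A^{t-i}$. A vector $w$ with at most $P^2$ nonzero entries satisfies $ww^\top\preceq P^2\operatorname{diag}(w_z^2)$. Thus (9) gives
$$\mathbb E[WW^\top]\preceq\sum_{t>i}(P^{32}+1)A^{2(t-i)}\,3Q\gamma_i(4/R)^{t-i-1}I\preceq\eta I,\qquad\eta:=P^{50}\gamma_i.$$
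We also have $\Pr(z\in\mathcal J)\le\eta$ for every $z$, and $\Pr(o_k=\hat o_\pi)\le\eta$ for every $\pi$.

Compare $\theta$ with the vector $\theta^0_z=\bar\theta_z+s_zg_z$, which has no deeper bowls. As a function of $g$, the quantity $q_\pi(\theta^0)$ depends only on $Y_\pi=\Pi_\pi g$, for an orthogonal projection $\Pi_\pi$ of rank at most $r$. The remainder of $g$ is independent of $Y_\pi$. So (6) yields
$$\sum_\pi\mathbb E\big[q_\pi(\theta^0)\|Y_\pi\|^2\big]\le n+\delta-(n-r)(1-2\delta)\le r+1.\tag{10}$$

Now fix $(\mathcal J,W,o_k)$, and put $w=\Pi_\pi W$ and $\epsilon=\sum_{z\in\mathcal J}(\Pi_\pi)_{zz}$. Passing from $\theta^0$ to $\theta$ changes the law of the projection from $\mathcal N(0,I)$ to $\mathcal N(w,\Sigma)$, where $(1-\epsilon)I\preceq\Sigma\preceq I$. If $\epsilon\le\frac12$, the density ratio at $y$ is at least
$$\exp\big(\tfrac12\|y\|^2-\tfrac12(1+2\epsilon)\|y-w\|^2\big)\ge1-\epsilon\|y\|^2-2\|y\|\|w\|-\|w\|^2.$$
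Subtracting a further $2\epsilon+\mathbf 1\{o_k=\hat o_\pi\}$ makes this expression nonpositive whenever $\epsilon>\frac12$ or $o_k=\hat o_\pi$. Since $\mathbb E\epsilon\le r\eta$ and $\mathbb E\|w\|^2\le r\eta$, averaging gives
$$\mathbb E\big[q_\pi(\theta)\mathbf 1\{o_k\ne\hat o_\pi\}\big]\ge\mathbb E\Big[q_\pi(\theta^0)\big(1-\eta-3r\eta-r\eta\|Y_\pi\|^2-2\sqrt{r\eta}\,\|Y_\pi\|\big)\Big].$$

Sum over $\pi$, and apply (6), (10) and Cauchy–Schwarz. Subtracting the result from $\mathbb Eq(\theta)\le1+2\delta$, we obtain
$$\sum_\pi\mathbb E\big[q_\pi(\theta)\mathbf 1\{o_k=\hat o_\pi\}\big]\le4\delta+C(r+1)\sqrt\eta.\tag{11}$$
Here terms of order $(r+1)^2\eta$ were absorbed, because the bound is trivial when $(r+1)\sqrt\eta>1$.

**Step 5: Putting it together.** The event $\mathcal E_i$ is determined by $\mathcal D$, and $r+1\le P^2$. Combining (4), (7), (8) and (11) with Jensen's inequality gives
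$$\mu_0\le kd^3\big(4\delta+CP^{27}dR^{-1/4}\big)\le C/P.$$
For large $C_1$, this contradicts $\mu_0>\frac12$. Hence (5) fails, and
$$B+1\ge k(D-1)\log_2T.$$
By the maximality of $k$, we have $\log T\ge c\log U$ and $k\ge c\log U/\log(d\log U)$. Theorem 1 follows. ∎

### A.4 Proof of Lemma 2

We first show that a smoothed sum of independent vectors is nearly flat in its directions of large variance. The argument is a leave-one-out expansion, as in Stein's method.

**Lemma 3.** *Let $X_1,\dots,X_M\in\mathbb B$ be independent, with sum $S$ and $\Sigma=\operatorname{Cov}(S)$. Let $L,\Lambda\ge1$ and $\sigma\ge\max\{2,\sqrt L,M^{1/4}\}$, and define*
$$u(z)=\mathbb E\exp\big(-\|S-z\|^2/(2\sigma^2)\big).$$
*Let $v$ be a unit vector in the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\Lambda$. If $u(z)\ge e^{-L}$, then*
$$|\langle v,\nabla\log u(z)\rangle|\le C_0L/\sqrt\Lambda,$$
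*where $C_0\ge1$ is an absolute constant.*

*Proof.* Write $w(y)=\exp(-\|y-z\|^2/(2\sigma^2))$. Let $h=\sqrt\Lambda\,\Sigma^{-1}v$, with the inverse taken on that span. Then $\|h\|\le1$ and $h^\top\Sigma h\le1$. Put
$$\bar X_m=X_m-\mathbb EX_m,\qquad Y_m=\langle h,\bar X_m\rangle,\qquad Y=\sum_mY_m.$$
Since $|Y_m|\le2$ and $\sum_m\mathbb EY_m^2\le1$, we have $\mathbb Ee^{\pm Y/2}\le e^{1/4}$. The density $w(S)/u(z)$ is at most $e^L$. Jensen's inequality under this density gives
$$|\mathbb E[Yw(S)]|\le3L\,u(z).\tag{12}$$

Let $\Xi=\sup_{\|y-S\|\le4}\|\nabla^2w(y)\|$ and $S_m=S-\bar X_m$. Expand $w(S)$ to first order at $S_m$, which is independent of $X_m$. The remainder is at most $2\sup_{\|y-S_m\|\le2}\|\nabla^2w(y)\|$. This bound is independent of $X_m$ and is at most $2\Xi$. Moreover,
$$\|\mathbb E\nabla w(S_m)-\mathbb E\nabla w(S)\|\le2\,\mathbb E\Xi,\qquad\|\operatorname{Cov}(X_m)h\|\le2\,\mathbb E|Y_m|.$$
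Multiply the expansion by $Y_m$, take expectations, and sum over $m$. Since $\mathbb E\nabla w(S)=-\nabla u(z)$, this gives
$$\big|\mathbb E[Yw(S)]+h^\top\Sigma\nabla u(z)\big|\le6\,\mathbb E\Xi\sum_m\mathbb E|Y_m|\le6\sqrt M\,\mathbb E\Xi.\tag{13}$$

With $t=\|y-z\|/\sigma$, we have $\|\nabla^2w(y)\|\le\sigma^{-2}(1+t^2)e^{-t^2/2}$. If $\|S-z\|\le4\sigma\sqrt L$, this gives $\Xi\le CL\sigma^{-2}w(S)$. Otherwise it gives $\Xi\le C\sigma^{-2}e^{-L}$. Hence $\mathbb E\Xi\le CL\sigma^{-2}u(z)$. Since $\sigma^2\ge\sqrt M$ and $\Sigma h=\sqrt\Lambda\,v$, the lemma follows from (12) and (13). ∎

**The input laws.** Set
$$\Lambda=\frac M{18n\Gamma^2},\qquad\tau=\frac{\delta\sqrt\Lambda}{16C_0L},\qquad\sigma=\frac{\delta\tau}{2\sqrt L}.$$
For a suitable $C_3$, the claimed bound on $\tau$ holds and $\sqrt M/\sigma\le C_3\Gamma L^2/\delta^2$. The conditions of Lemma 3 on $\sigma$ and $\Lambda$ follow. Integrating that lemma along a segment shows that
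$$u(z)\ge e^{1-L}\quad\Longrightarrow\quad|\log u(z')-\log u(z)|\le\delta/8,\tag{14}$$
whenever $\|z'-z\|\le2\tau$ and $z'-z$ lies in the span specified there.

Under the *reference law*, let the $G_m$ be independent and uniform on $\mathbb B$. Let $S$ be their sum and $u$ the corresponding function. Define $\mathbb P_\vartheta$ by the following density relative to this law:
$$\exp\big(-\|S-\tau\vartheta\|^2/(2\sigma^2)\big)\big/u(\tau\vartheta).$$

The reference density of $S$ is symmetric and log-concave, so it decreases along rays. Also $\mathbb E\|S\|^2\le M$. Hence
$$\Pr(\|S\|\le\sigma)\ge\tfrac34\big(\sigma/(2\sqrt M)\big)^n.$$
For large $C_2$, this gives $u(0)\ge e^{-L/4}$. The reference covariance of $S$ is $\frac M{n+2}I\succeq\Lambda I$, so (14) gives $u(\tau\vartheta)\ge e^{-L/3}$ on $\mathbb B$. The probability in part 1 is therefore at most $e^{-2L+L/3}\le\delta$.

**The measured subspace.** The inputs producing a transcript $\pi$ form a product set. Write its reference probability as $p_\pi=\prod_mp_{\pi,m}$. Discard the transcripts with $p_\pi<2^{-M(B+1)}$. There are at most $2^{MB}$ transcripts, so the discarded ones have total reference probability at most $2^{-M}$.

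Conditionally on a retained transcript, the inputs remain independent under the reference law. Let $\Sigma_\pi$ and $u_\pi$ be the corresponding objects of Lemma 3. Let $V_\pi$ be the span of the eigenvectors of $\Sigma_\pi$ with eigenvalue below $\Lambda$, and suppose that $s=\dim V_\pi\ge1$.

An $s$-dimensional marginal of the uniform law on $\mathbb B$ has density at most $n^{s/2}$. The projection of $G_m$ onto $V_\pi$ thus has conditional differential entropy at least $\log p_{\pi,m}-\frac s2\log n$. If its covariance has trace $v_m$, the Gaussian maximum-entropy bound makes this entropy at most $\frac s2\log(18v_m/s)$. Since $\sum_mv_m\le s\Lambda$, concavity gives
$$\log p_\pi\le\frac{Ms}2\log\frac{18n\Lambda}M=-Ms\log\Gamma.$$
Hence $s\le r$.

**The functions $q_\pi$.** For a retained transcript, define
$$q_\pi(\vartheta)=\min\{\mathbb P_{\vartheta'}(\pi):\vartheta'\in\mathbb B,\ \vartheta'-\vartheta\perp V_\pi\}.$$
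Set $q_\pi(\vartheta)=0$ if this set is empty or if $\pi$ was discarded. These functions are Borel and depend on at most $r$ linear functionals. Since
$$\mathbb P_\vartheta(\pi)=p_\pi u_\pi(\tau\vartheta)/u(\tau\vartheta)\le e^{L/3}p_\pi,$$
their sum is at most $e^L$ everywhere.

Fix $\vartheta\in\mathbb B$. Clearly $q_\pi(\vartheta)\le\mathbb P_\vartheta(\pi)$. The discarded transcripts, together with those having $u_\pi(\tau\vartheta)<e^{1-L}$, have total $\mathbb P_\vartheta$-probability at most
$$e^{L/3}(2^{-M}+e^{1-L})\le\delta/2.$$
For every other transcript, applying (14) to both $u_\pi$ and $u$ gives $q_\pi(\vartheta)\ge e^{-\delta/4}\mathbb P_\vartheta(\pi)$. Thus $\sum_\pi q_\pi(\vartheta)\ge1-\delta$. ∎

## B Proof of Theorem 2

Use the parameters of Appendix A.1 with $k=1$. Draw $H,c,\nu$ as there, and put $b=(Hc+\nu)/R$. This time let
$$\theta=(H,b),\qquad F_\theta(y)=\tfrac12y^\top Hy-\langle b,y\rangle.$$
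With the Frobenius norm on matrices, $\theta$ lies in a Euclidean space of dimension $n=D+d$, and $\|\theta\|\le P$.

Take $\delta=R^{-3}$ and $\Gamma=U/(d\log U)^{C_4}$ for a sufficiently large constant $C_4$. If $\Gamma<2$, the theorem is trivial after enlarging its constant. Otherwise Lemma 2 applies. Draw the inputs from $\mathbb P_{\theta/P}$, and give client $m$ the loss $F_{G_m}(\sqrt d\,x)/P$.

With probability at least $0.9$, we have $H\succeq\lambda I$ and
$$\mathcal L(x)=\frac\tau{MP^2}F_{\theta+\xi}(\sqrt d\,x),\qquad\|\xi\|\le P\delta.$$
The instance then belongs to $\mathcal F_{\rm quad}$, and $H^{-1}b\in\mathcal Y$. For large $C_4$, the expected suboptimality of $\hat y=\sqrt d\,\hat x$ in $F_{\theta+\xi}$ is at most $R^{-3}/10$. Markov's inequality and strong convexity give $\|\hat y-H^{-1}b\|\le1/R$ with overall probability at least $0.8$. In that case,
$$|R\hat y_1-c_1|\le1+\|\nu\|/\lambda\le P^6,\tag{15}$$
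where the subscript denotes the first coordinate.

Fix the algorithm's randomness, and define $\mu$ as in Step 1, with (15) as the success event. Again $\mu_0>\frac12$. Suppose $r<D-1$. Step 2 applies unchanged, because success depends only on $\pi$ and $c$.

Given $(H,b)$, the weights $q_\pi$ are fixed and sum to at most one. The conditional success mass is therefore at most $3P^6\gamma_0$. By (4), (7) and (8),
$$\mu_0\le Cd^5P^6/\sqrt R<\tfrac12,$$
a contradiction. Hence $\mathsf{CC}(\mathscr A)+1\ge(D-1)\log_2\Gamma$, which proves the theorem. ∎

## C Proof of Theorem 3

After averaging over clients, each rounding error has second moment at most $4^{-J}/(4M)$.

**General losses.** Put $\epsilon=1/(2U\sqrt{dM})$ and $K=\lceil3d\log(1/\epsilon)\rceil$. We claim that every $x\in\mathcal X$ satisfies
$$\min_t\langle\hat g_t,x_t-x\rangle\le\epsilon\sqrt d.$$
This is immediate if some $\hat g_t=0$. Otherwise, by Grünbaum's theorem [16], each cut through the centroid retains at most a fraction $1-1/e$ of the volume. Then $\operatorname{vol}(\mathcal X_K)<\epsilon^d\operatorname{vol}(\mathcal X)$, so some point of $(1-\epsilon)x+\epsilon\mathcal X$ is removed. Since $\|\hat g_t\|\le\sqrt d$, the claim follows.

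By the minimax theorem, the server's weights achieve a value of at most $\epsilon\sqrt d$. Convexity of $\mathcal L$ then gives
$$\mathbb E[\mathcal L(\hat x)]-\min_{\mathcal X}\mathcal L\le\epsilon\sqrt d+\mathbb E\max_t\|\hat g_t-\nabla\mathcal L(x_t)\|\le\frac1{2U\sqrt M}+\frac{2^{-J}\sqrt{Kd}}{2\sqrt M}.$$
Take $J=\lceil\log_2(U\sqrt{Kd})\rceil$. The cost $Kd(J+2)$ has the stated order.

**Quadratic losses.** All $D+d$ coefficients lie in $[-1,1]$. Let $\Delta H$ and $\Delta b$ be the errors in the averaged Hessian and linear term. Since $\|x\|\le\frac12$ on $\mathcal X$, the excess risk is at most $\|\Delta H\|_F/4+\|\Delta b\|$. Its expectation is at most $d\,2^{-J}/\sqrt M$. Take $J=\lceil\log_2(dU)\rceil$. ∎
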